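# A Bode-type limit on the frequency robustness of stabilizing feedbacks for quantum spin-½ systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuously measured spin-½ system whose initial state and transition frequency $\omega$ are unknown. Liang, Amini and Mason obtained a bound on the almost sure convergence rate that does not depend on $\omega$. We prove that no such uniformity is possible for the mean infidelity. For every causal controller whose energy on $[0,t]$ is at most $Pt$ on every record, the decay rate $\lambda(\omega)$ of the mean infidelity from the worst initial state satisfies $\int_0^\infty\lambda(\omega)\,d\omega\le\pi P/4$. The constant is optimal for every detection efficiency $\eta$ and measurement strength $M$. The best rate that can be guaranteed on a frequency interval $I$ is $(1+o(1))\min\{\eta M/2,\ \pi P/(4|I|)\}$ as $|I|/M\to\infty$. Under a fixed amplitude bound, the best rate on $[0,\Omega]$ has order $\Omega^{-1}$ as $\Omega\to\infty$. The explicit feedbacks of Liang, Amini and Mason, with fixed gains, achieve only $O(\Omega^{-2})$, however the estimated frequency is chosen.

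## I. Introduction

A continuous measurement of $\sigma_z$ sends a spin-½ system to a random eigenstate. A transverse field computed from the measurement record can select that eigenstate [2], [3]. The controller never knows the model exactly, so one would like to know how much performance this ignorance costs.

In [1], Liang, Amini and Mason run a filter $\hat\rho_t$ with estimated parameters $\hat\omega,\hat\eta,\hat M$ and apply, for instance,
$$u(\hat\rho)=\alpha\big(1-\mathrm{Tr}(\hat\rho\boldsymbol\rho_e)\big)^\beta,\qquad \alpha>0,\ \beta\ge1, \tag{1}$$
where $\boldsymbol\rho_e$ is the target. For $\hat\eta\hat M<4\eta M$ they obtain almost sure convergence, with sample Lyapunov exponent at most
$$\nu_{\rm s}=-\sqrt{\hat\eta\eta\hat MM}-\tfrac12\min\{\eta M-\hat\eta\hat M,0\}.$$
Neither $\omega$ nor $\hat\omega$ enters the condition or the exponent. Later work treats higher spins [4], general non-demolition models [5], perturbations of the generator [6] and time-varying uncertainties [7]; see [8] for a review. Recently, Bugu and Ozaydin [9] bounded the control effort needed to reset a monitored qubit without detuning. To our knowledge, none of these works determines what a controller can achieve uniformly in $\omega$.

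In this paper we answer that question for the mean infidelity. Unlike the sample exponent, this quantity accounts for the time spent before convergence sets in. Let $\lambda(\omega)$ be its exponential decay rate from the worst initial state.

- Every causal controller with $\int_0^tu^2\le Pt$ satisfies $\int_0^\infty\lambda\,d\omega\le\pi P/4$ (Theorem 2). The controller may be randomized and may try to identify $\omega$.
- For wide frequency bands, this inequality and $\lambda\le\eta M/2$ are the only obstructions (Theorems 3 and 4). The controllers of Theorem 3 also converge almost surely for all parameter values, with exponent at most $-\eta M\le\nu_{\rm s}$.
- For fixed $U$ and $|u|\le U$, the optimal rate on $[0,\Omega]$ lies asymptotically between $U^2/(4\Omega)$ and $\pi U^2/(4\Omega)$ (Proposition 1). Each feedback (1) achieves only $O(\Omega^{-2})$ (Proposition 2).

The closest earlier result concerns an isolated spin driven in open loop. There, our energy inequality follows from the trace formula of Zakharov–Shabat scattering theory [10], which Epstein used for minimum-energy pulse design [11]. We show that the inequality survives measurement back-action, dephasing and feedback, where the input is random and its law depends on $\omega$. The complex-analytic step is the one behind Bode's sensitivity integral [12].

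The matching controllers use the rational pulses of Rourke and Morris [13] in a measure-and-flip loop, a familiar reset strategy [14], [9]. Randomized stabilizing inputs appear in [15].

*Notations.* The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$. The length of an interval $I$ is $|I|$. We set $a:=\sqrt{\eta M}$ and write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

## II. System description

We use the model of [1], with $\omega\ge0$, $\eta\in(0,1]$ and $M>0$. Let $(x,y,z)$ be the Bloch vector of the actual state $\rho$, and let $w=x+iy$. Then
$$\begin{aligned}dw_t&=\big((i\omega-\tfrac M2)w_t+u_tz_t\big)dt-az_tw_t\,dW_t,\\ dz_t&=-u_tx_t\,dt+a(1-z_t^2)\,dW_t,\end{aligned}\tag{2}$$
and the record satisfies $dY_t=az_t\,dt+dW_t$. As in the computations of [1], the target $\boldsymbol\rho_e$ is the state $z=1$. The state $z=-1$ is $\boldsymbol\rho_g$.

A *controller* is a real, progressively measurable functional $u$ of the record and of an independent random seed, whose energy $\int_0^tu^2$ has a deterministic bound for each $t$. The same functional is used for all $\omega$ and $\rho_0$. We write $u\in\mathcal U_P$ if, on every record and for every seed,
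$$\int_0^tu_r^2\,dr\le Pt\qquad\text{for all }t\ge0.$$
In particular, $|u|\le U$ implies $u\in\mathcal U_{U^2}$, and (1) belongs to $\mathcal U_{\alpha^2}$.

The closed loop is defined by the usual change of measure [16]. Under a reference probability $\mathbb Q$, let $Y$ be a Wiener process and solve
$$d\varsigma_t=\Big(-\tfrac i2[\omega\sigma_z+u_t\sigma_y,\varsigma_t]+\tfrac M4(\sigma_z\varsigma_t\sigma_z-\varsigma_t)\Big)dt+\tfrac a2(\sigma_z\varsigma_t+\varsigma_t\sigma_z)\,dY_t \tag{3}$$
with $\varsigma_0=\rho_0$. Put $Z_t=\mathrm{Tr}\,\varsigma_t$ and $\rho_t=\varsigma_t/Z_t$, so that $dZ_t=az_tZ_t\,dY_t$. Let $\mathcal F_t$ be generated by the seed and the record up to time $t$. The physical probability $\mathbb P$ has density $Z_t$ on $\mathcal F_t$, and (2) holds under $\mathbb P$.

**Definition 1.** The *mean infidelity* and the *mean rate* of a controller are
$$e_\omega(t;\rho_0)=\mathbb E\,\frac{1-z_t}2,\qquad \bar e_\omega(t)=\sup_{\rho_0}e_\omega(t;\rho_0),\qquad \lambda(\omega)=\liminf_{t\to\infty}\frac1t\log\frac1{\bar e_\omega(t)}.$$

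The function $e$ is continuous in its three arguments, so $\lambda$ is measurable.

## III. Basic analytic and stochastic tools

We recall a classical property of bounded holomorphic functions.

**Theorem 1** (Poisson–Jensen inequality [17, Ch. II]). *Let $S$ be bounded and continuous on $\{\mathrm{Re}\,s\ge0\}$ and holomorphic in its interior. Then, for real $s>0$,*
$$\log|S(s)|\le\frac1\pi\int_{\mathbb R}\frac{s}{s^2+\omega^2}\log|S(i\omega)|\,d\omega.$$

Let $\mathbb P_\pm$ be the law of a Wiener process with drift $\pm a$, and let $T_h$ be its hitting time of the level $-h<0$. For $0\le\lambda\le a^2/2$,
$$\mathbb E_-e^{\lambda T_h}=e^{h(a-\sqrt{a^2-2\lambda})}\le e^{2\lambda h/a}.\tag{4}$$
The likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ at time $T_h$ is $e^{-2ah}$. Hence, on $[0,\infty)$,
$$\mathbb P_+(T_h\in dt)=e^{-2ah}\,\mathbb P_-(T_h\in dt).\tag{5}$$

Finally, let $t_0$ be a stopping time and $\tilde Y_t=Y_{t_0+t}-Y_{t_0}$. Suppose $u=0$ on $[t_0,t_0+\theta)$, where $\theta$ is a stopping time of $\tilde Y$. On this interval, (3) multiplies the diagonal entries of $\varsigma$ by $\exp(\pm a\tilde Y_t-a^2t/2)$, which are the densities of $\mathbb P_\pm$. Therefore, for every nonnegative functional $\Phi$ of $\tilde Y$ stopped at $\theta$,
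$$\mathbb E\Big[\Phi\,\frac{1\pm z_{t_0+\theta}}2;\ \theta<\infty\ \Big|\ \mathcal F_{t_0}\Big]=\frac{1\pm z_{t_0}}2\,\mathbb E_\pm[\Phi;\ \theta<\infty].\tag{6}$$

## IV. Frequency robustness of feedback stabilization

### A. Bounds valid for all controllers

We first associate with the closed loop a function that plays the role of a sensitivity function.

**Lemma 1.** *Fix $t>0$ and a controller with $\int_0^tu^2\le\mathcal E$. There is a function $S$ satisfying the assumptions of Theorem 1 such that $S(\bar s)=\overline{S(s)}$ and*
$$|S(i\omega)|^2\le e_\omega(t;\boldsymbol\rho_g)\quad(\omega\ge0),\qquad S(s)\ge1-\frac{\mathcal E}{4s}\quad(s>0).$$

*Proof.* Let $\mathbb Q_g$ have density $\Lambda_t=\exp(-aY_t-a^2t/2)$ with respect to $\mathbb Q$, and write $\mathbb E_g$ for its expectation. This measure describes the record of a spin frozen at $\boldsymbol\rho_g$, and it does not depend on $\omega$. Under it, $V_r=Y_r+ar$ is a Wiener process.

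Add an independent Wiener process $B$, which the controller does not see. Put $q=u/2$ and $\kappa=\sqrt{M-a^2}$. For $s\in\mathbb C$, consider
$$d\phi=q\psi\,dr,\qquad d\psi=-\big(q\phi+(s+\tfrac M2)\psi\big)dr+\psi\,(a\,dV+i\kappa\,dB),$$
with $(\psi_0,\phi_0)=(0,1)$. With $\Theta=aY+i\kappa B$ and $\psi=e^\Theta\tilde\psi$, these equations become
$$\dot\phi=qe^\Theta\tilde\psi,\qquad \dot{\tilde\psi}=-qe^{-\Theta}\phi-s\tilde\psi.$$
Thus $\phi_t$ is an entire function of $s$ on every path. Define $S(s)=\mathbb E_g\phi_t$.

Itô's formula gives
$$\begin{aligned}d|\phi|^2&=2q\,\mathrm{Re}(\psi\bar\phi)\,dr,\\ d|\psi|^2&=-2q\,\mathrm{Re}(\psi\bar\phi)\,dr-2(\mathrm{Re}\,s)|\psi|^2dr+2a|\psi|^2dV,\\ d(\psi\bar\phi)&=\big(q(|\psi|^2-|\phi|^2)-(s+\tfrac M2)\psi\bar\phi\big)dr+\psi\bar\phi\,(a\,dV+i\kappa\,dB).\end{aligned}\tag{7}$$
For $\mathrm{Re}\,s\ge0$, the sum $|\phi|^2+|\psi|^2$ is dominated by a stochastic exponential with bounded integrand. It therefore has all moments, and
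$$\mathbb E_g|\phi_t|^2+2(\mathrm{Re}\,s)\,J\le1,\qquad J:=\mathbb E_g\int_0^t|\psi|^2dr.\tag{8}$$
Consequently $|S|\le1$ on the closed half-plane. Uniform integrability gives continuity, and the theorems of Fubini and Morera give holomorphy. Replacing $B$ by $-B$ shows that $S(\bar s)=\overline{S(s)}$.

Take $s=i\omega$ and average (7) over $B$, which removes the $dB$ term. By (3) and Itô's formula, the resulting linear system is also satisfied by the entries $(2,2)$, $(1,1)$ and $(1,2)$ of $\varsigma/\Lambda$. The initial values agree when $\rho_0=\boldsymbol\rho_g$. By uniqueness,
$$e_\omega(t;\boldsymbol\rho_g)=\mathbb E_{\mathbb Q}(\varsigma_t)_{22}=\mathbb E_g|\phi_t|^2\ge|S(i\omega)|^2.$$

Now take $s>0$, so that $S=S(s)$ is real. The Cauchy–Schwarz inequality and (8) give
$$1-S=-\mathbb E_g\int_0^tq\,\mathrm{Re}\,\psi\,dr\le\sqrt{\mathcal EJ/4},\qquad 2sJ\le1-S^2\le2(1-S).$$
Eliminating $J$ yields $1-S\le\mathcal E/(4s)$. ∎

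The measurement imposes a second limit. Its proof rests on the evolution of the determinant, familiar from work on rapid purification [18].

**Lemma 2.** *Every controller satisfies $\lambda(\omega)\le\eta M/2$ for all $\omega$.*

*Proof.* Start from the maximally mixed state and put $\Delta=4\det\varsigma=Z^2(1-|w|^2-z^2)$. By (3),
$$d\Delta=\big(-a^2\Delta+(M-a^2)Z^2|w|^2\big)dt.$$
Hence $Z_t^2\ge\Delta_t\ge e^{-a^2t}$, and $R_t:=e^{a^2t/2}Z_t\ge1$. On the other hand,
$$\log R_t=a\int_0^tz\,dY+\frac{a^2}2\int_0^t(1-z^2)\,dr.$$
If $\lambda(\omega)>a^2/2$, then
$$\mathbb E_{\mathbb Q}\int_0^\infty(1-z_t^2)\,dt\le\int_0^\infty\mathbb E_{\mathbb Q}\big[R_t(1-z_t^2)\big]dt\le4\int_0^\infty e^{a^2t/2}\bar e_\omega(t)\,dt<\infty.$$
So, $\mathbb Q$-almost surely, the second term of $\log R_t$ is bounded, while the first is a martingale with infinite total quadratic variation. This forces $\liminf\log R_t=-\infty$, contradicting $R_t\ge1$. ∎

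We can now state the main inequality.

**Theorem 2.** *Let $\eta\in(0,1]$ and $M>0$. Every controller with $\int_0^tu^2\le\mathcal E$ satisfies*
$$\int_0^\infty\log\frac1{e_\omega(t;\boldsymbol\rho_g)}\,d\omega\le\frac\pi4\,\mathcal E.\tag{9}$$
*In particular, every $u\in\mathcal U_P$ satisfies*
$$\int_0^\infty\lambda(\omega)\,d\omega\le\frac{\pi P}4,\tag{10}$$
*and, for every interval $I\subset[0,\infty)$ with $0<|I|<\infty$,*
$$\frac1{|I|}\int_Ie_\omega(t;\boldsymbol\rho_g)\,d\omega\ge\exp\Big(-\frac{\pi Pt}{4|I|}\Big),\qquad\inf_{\omega\in I}\lambda(\omega)\le\min\Big\{\frac{\eta M}2,\frac{\pi P}{4|I|}\Big\}.\tag{11}$$

*Proof.* Apply Theorem 1 to the function of Lemma 1. Since $|S(i\omega)|$ is even, for $s>\mathcal E/4$ we get
$$\int_0^\infty\frac{s^2}{s^2+\omega^2}\log\frac1{e_\omega(t;\boldsymbol\rho_g)}\,d\omega\le-\pi s\log\Big(1-\frac{\mathcal E}{4s}\Big).$$
Letting $s\to\infty$ proves (9) by monotone convergence. Dividing by $t$ and applying Fatou's lemma proves (10). The first part of (11) follows from (9) and Jensen's inequality. The second follows from (10) and Lemma 2. ∎

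**Remark 1.** The proof uses only the bound $\mathbb E_g\int_0^tu^2\le\mathcal E$. This explains why identifying $\omega$ cannot help: the bound is decided by what the controller does on records that carry no information about $\omega$.

### B. Controllers attaining the bounds

A *pulse* is a bounded real function $v$ on an interval $[0,\tau]$. It may be random, with a deterministic bound. Its *failure probability* $f(\omega)$ is the value of $e_\omega(\tau;\boldsymbol\rho_g)$ for $u=v$.

For a deterministic pulse, let $f^0(\omega)$ be the same quantity when $M=0$. Thus $f^0(\omega)=|\phi(\tau)|^2$, where
$$\dot\phi=\tfrac v2\psi,\qquad\dot\psi=-\tfrac v2\phi-i\omega\psi,\qquad(\psi(0),\phi(0))=(0,1).\tag{12}$$
The function $f^0$ is even. The mean Bloch vector solves (2) without the noise terms, which is a rotation perturbed by a term of norm at most $M/2$. Duhamel's formula therefore gives
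$$f(\omega)\le f^0(\omega)+M\tau/4.\tag{13}$$
Replacing $v(t)$ by $\Omega v(\Omega t)$ divides the duration by $\Omega$, multiplies the energy by $\Omega$, and replaces $f^0(\omega)$ by $f^0(\omega/\Omega)$.

The next lemma belongs to inverse scattering theory [11], [13]. We include an elementary proof.

**Lemma 3.** *Let $\ell\ge0$ be continuous, compactly supported and not identically zero on $[0,\infty)$, and let $\varepsilon>0$. There is a smooth deterministic pulse with*
$$\int v^2\le\frac4\pi\int_0^\infty\ell\,d\omega,\qquad f^0\le e^{-\ell}+\varepsilon\ \text{ on }[0,\infty).$$

*Proof.* Choose $\gamma\in(0,1)$ with $e^{-(1-\gamma)\ell}\le e^{-\ell}+\varepsilon/3$. Put $R=(e^{(1-\gamma)\ell}-1)^{1/2}$ and $\chi=1/(1+\omega^2)$. The ratio $R/\chi$ is a continuous function of $\chi\in[0,1]$. For any $\varepsilon'>0$, there is thus a real polynomial $\Pi$ such that $r=\chi\Pi(\chi)$ satisfies $|r-R|\le\varepsilon'\chi$. Both $\log(1+r^2)$ and $1/(1+r^2)$ are 1-Lipschitz in $r$. For small $\varepsilon'$ we therefore have
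$$\int_0^\infty\log(1+r^2)\,d\omega\le\int_0^\infty\ell\,d\omega,\qquad\frac1{1+r^2}\le e^{-\ell}+\frac{2\varepsilon}3.\tag{14}$$

Take an integer $k\ge1$ with $k>\deg\Pi$, put $n=2k$, and define
$$\mathsf D_0(s)=(1+s)^n,\qquad\mathsf N_0(s)=(1-s^2)^{k-1}\,\Pi\big(1/(1-s^2)\big).$$
On pairs of real polynomials with $\mathsf D$ monic of degree $n$ and $\deg\mathsf N<n$, consider the differential equation
$$\dot{\mathsf D}=q\mathsf N,\qquad\dot{\mathsf N}=-q\mathsf D-s\mathsf N,$$
where $-q$ is the coefficient of $s^{n-1}$ in $\mathsf N$. This choice of $q$ cancels the term of degree $n$ in $\dot{\mathsf N}$. Differentiation shows that, along the solution through $(\mathsf N_0,\mathsf D_0)$,
$$|\mathsf N_t(i\omega)|^2+|\mathsf D_t(i\omega)|^2=(1+\omega^2)^n(1+r^2)=:H(\omega).$$
The coefficients are therefore bounded, and the solution exists for all real $t$.

The coefficient $c_t$ of $s^{n-1}$ in $\mathsf D_t$ satisfies $\dot c=-q^2$. By LaSalle's principle, $q$ vanishes on the invariant set of limit points as $t\to-\infty$. On that set $\dot{\mathsf N}=-s\mathsf N$, whose only polynomial solution is zero. Hence $\mathsf N_t\to0$ as $t\to-\infty$.

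Let $(0,\mathsf D_*)$ be a limit point, and let $s_1,\dots,s_n$ be the roots of $\mathsf D_*$. We have $|\mathsf D_*(i\omega)|^2=H(\omega)$ and
$$\lim_{X\to\infty}\int_{-X}^X\log\frac{|i\omega-s_j|^2}{1+\omega^2}\,d\omega=2\pi\big(|\mathrm{Re}\,s_j|-1\big).$$
It follows that
$$\int_{-\infty}^0q^2dt=-\sum_j\mathrm{Re}\,s_j-n\le\sum_j\big(|\mathrm{Re}\,s_j|-1\big)=\frac1\pi\int_0^\infty\log(1+r^2)\,d\omega.$$
By (14), the pulse $v(t)=2q(t-\tau)$ on $[0,\tau]$ satisfies the energy bound for every $\tau$.

The unit vector $H^{-1/2}(\mathsf N_{t-\tau},\mathsf D_{t-\tau})(i\omega)$ solves the differential equations in (12). Its first component at $t=0$ tends to zero as $\tau\to\infty$, uniformly in $\omega$. Its second component at $t=\tau$ has squared modulus $1/(1+r^2)$. The evolution is unitary, so $f^0\to1/(1+r^2)$ uniformly. A large $\tau$ completes the proof. ∎

**Lemma 4.** *For $L,\gamma>0$ there is $\tau_*$ with the following property. Every compact interval $I\subset[0,\infty)$ of positive length admits a deterministic pulse with*
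$$\tau\le\frac{\tau_*}{|I|},\qquad\int v^2\le(1+\gamma)\frac4\pi L|I|,\qquad f^0\le\tfrac32e^{-L}\ \text{ on }I.$$

*Proof.* By scaling, we may take $I=[c-1,c+1]$ with $c\ge1$. Lemma 3 gives a smooth pulse $v$ with $f^0\le\frac54e^{-L}$ on $[-1,1]$ and energy at most $(1+\gamma/2)\frac4\pi L$. The energy of $2v(t)\cos(ct)$ tends to $2\int v^2$ as $c\to\infty$.

For this modulated pulse, put $\omega=c+\xi$ and $\psi=e^{-ict}\tilde\psi$ in (12). We obtain
$$\dot\phi=\tfrac v2(1+e^{-2ict})\tilde\psi,\qquad\dot{\tilde\psi}=-\tfrac v2(1+e^{2ict})\phi-i\xi\tilde\psi.$$
The derivatives of the solution are bounded uniformly in $c$ and $|\xi|\le1$. One integration by parts in Duhamel's formula then shows that the oscillating terms change the solution by $O(1/c)$. The modulated pulse thus works for all $c$ beyond some $c_0$.

Each interval with $1\le c\le c_0$ lies in one of finitely many intervals of length $2+\gamma$ in $[0,\infty)$. For each of these, apply Lemma 3 with $\ell\ge L$ on it and $\int\ell\le2(1+\gamma)L$. Only finitely many durations occur. ∎

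We now close the loop. Fix $h>0$, $T\ge0$ and a pulse $v$ whose law is invariant under $v\mapsto-v$. A deterministic pulse is made symmetric by a fair random sign, which does not change $f$. The controller $\mathcal C(v,h,T)$ works in rounds, the first starting at $t_0=0$.

1. From time $t_k$, keep $u=0$ for the duration
$$\theta_k=\max\big\{T,\ \inf\{t\ge0:\ Y_{t_k+t}-Y_{t_k}=-h\}\big\}.$$
2. If $\theta_k<\infty$, apply an independent copy of $v$. The next round starts at $t_{k+1}=t_k+\theta_k+\tau$.

Each pulse follows a wait of length at least $T$. The controller therefore belongs to $\mathcal U_P$ whenever $\int v^2\le PT$.

**Lemma 5.** *Consider $\mathcal C(v,h,T)$ at arbitrary parameters $\omega,\eta,M$, and write $f=f(\omega)$.*

*(i) For $0\le\lambda\le a^2/2$, put $b=e^{-2ah}$ and $m=e^{\lambda\tau}\,\mathbb E_-e^{\lambda\max\{T,T_h\}}$. If $fm<1$ and*
$$D:=(1-fm)(1-fbm)-(1-f)^2bm^2>0,$$
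*then $\bar e_\omega(t)\le(4m/D)\,e^{-\lambda t}$ for all $t\ge0$.*

*(ii) Let $h=a_0T/2$ with $0<a_0\le a$. If $f\le2e^{-L}$ and $0\le L\le a_0^2T/2$, then*
$$\bar e_\omega(t)\le\exp\Big(L-\frac{L-3}{T+\tau}\,t\Big).$$

*(iii) If $\mathbb E\int v^2>0$, then for every $\rho_0$ the Bures distance satisfies*
$$\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\boldsymbol\rho_e)\le-\eta M\qquad\text{almost surely.}$$

*Proof.* (i) Given the waveform and the state $(x,y,z)$ at the start of a pulse, the mean final value of $z$ has the form $c_1(v)x+c_2(v)y+c_3(v)z$. The symmetry $(x,y,z,v)\mapsto(-x,-y,z,-v)$ of (2) shows that $c_1$ and $c_2$ are odd. The waveform is independent of the preceding history, so averaging over it leaves $(2f-1)z$. On average, the pulse thus exchanges the two populations with probability $1-f$.

Define
$$\pi_k^\pm=\mathbb E\Big[e^{\lambda t_k}\frac{1\pm z_{t_k}}2;\ t_k<\infty\Big],\qquad\pi_k=\pi_k^-+\pi_k^+.$$
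The preceding observation, (5) and (6) give
$$\begin{pmatrix}\pi_{k+1}^-\\ \pi_{k+1}^+\end{pmatrix}=\mathsf A\begin{pmatrix}\pi_k^-\\ \pi_k^+\end{pmatrix},\qquad\mathsf A=m\begin{pmatrix}f&(1-f)b\\1-f&fb\end{pmatrix}.$$
The matrix $\mathbb 1-\mathsf A$ has positive diagonal entries and determinant $D>0$. Hence the nonnegative matrix $\mathsf A$ has spectral radius less than one. The column sums of $(\mathbb 1-\mathsf A)^{-1}$ are at most $(1+m)/D$, and $m\ge1$. Therefore $\sum_k\pi_k\le2m/D$.

At time $t$, the controller is either waiting or pulsing. By (6) and Markov's inequality,
$$\mathbb E\Big[\frac{1-z_t}2;\ t_k\le t<t_k+\theta_k\Big]\le e^{-\lambda t}m\,\pi_k^-\le e^{-\lambda t}\pi_{k+1}.$$
Moreover,
$$\mathbb P(t_k+\theta_k\le t<t_{k+1})\le\mathbb P(t<t_{k+1}<\infty)\le e^{-\lambda t}\pi_{k+1}.$$
Summing over $k$ proves (i).

(ii) The claim is trivial for $L\le3$. Otherwise take $\lambda=(L-3)/(T+\tau)\le a^2/2$. By (4),
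$$m\le e^{\lambda\tau}\big(e^{\lambda T}+e^{2\lambda h/a}\big)\le2e^{L-3}.$$
Also $b\le e^{-2L}$. Thus $fm<1/5$ and $bm^2<1/100$, so $D>1/2$ and $4m/D\le e^L$. Apply (i).

(iii) For a fixed waveform, the mean Bloch vector satisfies $\frac d{dt}(|\mathbb Ew|^2+(\mathbb Ez)^2)=-M|\mathbb Ew|^2$. If it starts and ends at $z=-1$, then $\mathbb Ew\equiv0$, which forces $v=0$ almost everywhere. Hence $f<1$.

With $\lambda=0$ we have $D=(1-f)(1-b)>0$, so $\sum_k\mathbb P(t_k<\infty)<\infty$. Almost surely, some round $k$ has $\theta_k=\infty$. By (6), the record during the wait is a mixture of $\mathbb P_\pm$ with weights $(1\pm z_{t_k})/2$. Under $\mathbb P_-$ the wait is finite. In the last round we therefore have $z_{t_k}>-1$ and $Y_t/t\to a$. The result follows from $d_B(\rho_t,\boldsymbol\rho_e)^2\le1-z_t$ and
$$\frac{1-z_t}{1+z_t}=\frac{1-z_{t_k}}{1+z_{t_k}}\,e^{-2a(Y_t-Y_{t_k})}.\qquad∎$$

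The following theorem shows that (11) is asymptotically exact. The design uses only bounds on $\eta M$ and $M$.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $P>0$ and $0<a_0^2\le M_0$, and let $I\subset[0,\infty)$ be a compact interval with $|I|\ge C_\delta M_0$. Put*
$$\lambda_*=\min\Big\{\frac{a_0^2}2,\ \frac{\pi P}{4|I|}\Big\}.$$
*There is a controller in $\mathcal U_P$ such that*
$$\bar e_\omega(t)\le C_\delta\,e^{-(1-\delta)\lambda_*t}\qquad(t\ge0)$$
*whenever $\omega\in I$, $\eta M\ge a_0^2$ and $M\le M_0$. For all values of $\omega,\eta,M,\rho_0$, this controller also gives almost sure convergence to $\boldsymbol\rho_e$ with sample exponent at most $-\eta M$.*

*Consequently, as $|I|/M\to\infty$,*
$$\sup_{u\in\mathcal U_P}\ \inf_{\omega\in I}\lambda(\omega)=(1+o(1))\min\Big\{\frac{\eta M}2,\ \frac{\pi P}{4|I|}\Big\},$$
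*uniformly in $P$, $\eta$ and the position of $I$.*

*Proof.* Take the pulse of Lemma 4 with $L=9/\delta$ and $\gamma=\delta/3$. Use $\mathcal C(v,h,T)$ with $T=(1+\gamma)L/\lambda_*$ and $h=a_0T/2$. Then $\int v^2\le PT$ and $L\le a_0^2T/2$.

Since $M_0\tau\le\tau_*/C_\delta$, we can choose $C_\delta\ge e^L$ so large that $M_0\tau\le2e^{-L}$ and $\lambda_*\tau\le\gamma L$. By (13), $f\le2e^{-L}$ on $I$. Lemma 5(ii) then gives the stated estimate, because
$$\frac{L-3}{T+\tau}\ge\frac{1-\delta/3}{1+2\delta/3}\,\lambda_*\ge(1-\delta)\lambda_*.$$
Almost sure convergence follows from Lemma 5(iii). For the last assertion, take $a_0^2=\eta M$ and $M_0=M$, and use (11). ∎

The rate need not be spread evenly over the frequencies.

**Theorem 4.** *Fix $\eta$, $M$ and $\delta>0$. Let $g:[0,\infty)\to[0,\eta M/2]$ be continuous, compactly supported and not identically zero. For all large $\Omega$, there is a controller in $\mathcal U_P$, with $P=\frac4\pi\int_0^\infty g(\omega/\Omega)\,d\omega$, such that*
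$$\lambda(\omega)\ge g(\omega/\Omega)-\delta\qquad\text{for all }\omega\ge0.$$
*In particular, the constant $\pi/4$ in (9) and (10) cannot be lowered for any $\eta$ and $M$.*

*Proof.* Put $T=6/\delta$ and $h=aT/2$. Apply Lemma 3 with $\ell=Tg$ and $\varepsilon=\frac12e^{-a^2T/2}$, and rescale the pulse by $\Omega$. Its energy is at most $PT$, and its duration $\tau$ tends to zero as $\Omega\to\infty$. For large $\Omega$, (13) gives $f(\omega)\le2e^{-Tg(\omega/\Omega)}$ for all $\omega$. Lemma 5(ii), with $a_0=a$, yields
$$\lambda(\omega)\ge\frac{Tg(\omega/\Omega)-3}{T+\tau}\ge g(\omega/\Omega)-\delta$$
once $\tau$ is small. Since $\lambda\ge0$, integrating and letting $\delta\to0$ proves the last assertion. ∎

These pulses are short and strong. Next, we give a controller with bounded amplitude.

**Proposition 1.** *Fix $U>0$, $\eta$, $M$ and $\delta\in(0,1)$. For all large $\Omega$, there is a controller with values in $\{-U,0,U\}$ such that*
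$$\lambda(\omega)\ge\frac{U^2}{2\Omega}\Big(\frac1{1+\omega^2/\Omega^2}-\delta\Big)\qquad\text{for all }\omega\ge0.$$
*Hence, among controllers with $|u|\le U$, the supremum of $\int_0^\infty\lambda\,d\omega$ is exactly $\pi U^2/4$. Moreover, as $\Omega\to\infty$,*
$$(1-o(1))\frac{U^2}{4\Omega}\le\sup_{|u|\le U}\ \inf_{0\le\omega\le\Omega}\lambda(\omega)\le\frac{\pi U^2}{4\Omega}.$$

*Proof.* Put $\gamma=\delta/4$, $\tau=\gamma\Omega/U^2$ and $\varphi=1/(1+\omega^2/\Omega^2)$. Let $v=U\xi$, where $\xi_t=\pm1$ starts from a fair sign and switches at rate $(\Omega-M/2)/2$. The moment equations for such a telegraph signal close [19]:
$$\frac d{dt}\mathbb E[\xi w]=(i\omega-\Omega)\,\mathbb E[\xi w]+U\,\mathbb Ez,\qquad\frac d{dt}\mathbb Ez=-U\,\mathrm{Re}\,\mathbb E[\xi w].$$
Starting from $\boldsymbol\rho_g$, the function $\zeta=-\mathbb Ez$ therefore solves
$$\dot\zeta(t)=-U^2\int_0^te^{-\Omega r}\cos(\omega r)\,\zeta(t-r)\,dr,\qquad\zeta(0)=1.$$
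Since $|\zeta|\le1$, we have $|\dot\zeta|\le U^2/\Omega$, and so $|1-\zeta|\le\gamma$ on $[0,\tau]$. Substituting this back gives $-\dot\zeta\ge(U^2/\Omega)(\varphi-\gamma-e^{-\Omega t})$. For large $\Omega$, the success probability $p=1-f=(1-\zeta(\tau))/2$ thus satisfies
$$\frac p\tau\ge\frac{U^2}{2\Omega}(\varphi-2\gamma).$$
Also $p>0$, as shown in the proof of Lemma 5(iii).

Use $\mathcal C(v,h,0)$ with $b=e^{-2ah}=\gamma/20$. In Lemma 5(i), take $\lambda=(1-\gamma)p/(\tau+2h/a)$, which is at most $a^2/2$ for large $\Omega$. By (4), $m\le e^{(1-\gamma)p}$. Hence $fm\le e^{-\gamma p}\le1-\gamma p/2$, and
$$D\ge\frac{19}{20}\cdot\frac{\gamma p}2-\frac{\gamma p^2e^2}{20}>0.$$
For large $\Omega$, uniformly in $\omega$, we obtain
$$\lambda(\omega)\ge(1-2\gamma)\frac p\tau\ge\frac{U^2}{2\Omega}(\varphi-\delta).$$
The remaining assertions follow from Theorem 2 by letting $\delta\to0$, since $\int_0^\infty\varphi\,d\omega=\pi\Omega/2$ and $\varphi\ge1/2$ on $[0,\Omega]$. ∎

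### C. Feedbacks of the estimated state

We finally compare (1) with the optimum. Consider the following hypothesis on a controller.

**H**: $u_t=\sum_{j=1}^ne^{i\omega_jt}u_t^j$, where the $\omega_j$ are real constants and the $u^j$ are complex adapted processes with $du^j=b^jdt+c^jdY$ and $|u^j|,|b^j|,|c^j|\le K$.

**Lemma 6.** *Assume **H** and put $\Delta=\min_j|\omega-\omega_j|$. There is a constant $C$, depending only on $n,K,\eta,M$, such that $\Delta\ge C$ implies*
$$e_\omega(t;\boldsymbol\rho_g)\ge\tfrac18e^{-Ct/\Delta^2}\qquad(t\ge0).$$

*Proof.* Put $\varepsilon=1/\Delta$, assumed small. All constants below depend only on $n,K,\eta,M$. Define
$$\nu_t=\sum_j\frac{e^{i\omega_jt}u_t^j}{i(\omega_j-\omega)}=O(\varepsilon),\qquad\mu_t=\sqrt{1-|\nu_t|^2}.$$
By Itô's formula,
$$\begin{aligned}d\nu&=\big(i\omega\nu+u+O(\varepsilon)\big)dt+O(\varepsilon)\,dW,\\ d\mu&=\big(-u\,\mathrm{Re}\,\nu+O(\varepsilon^2)\big)dt+O(\varepsilon^2)\,dW.\end{aligned}$$
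Set $p=1+\mu z+\mathrm{Re}(\bar\nu w)$ and $\varrho=\sqrt{p+\varepsilon^2}$. Since $|w+\nu|^2+(z+\mu)^2\le2p$, we have $p\ge0$, $|w|=O(\varrho)$ and $1+z=p+O(\varepsilon\varrho)$.

In $dp$, the terms containing $\omega$ cancel exactly. The terms $ux$ and $uz\,\mathrm{Re}\,\nu$ cancel up to $O(\varepsilon^2)$. This leaves
$$dp=O(\varepsilon\varrho)\,dt+\big(ap(2-p)+O(\varepsilon\varrho)\big)dW.$$
When $p\le1$, the squared diffusion coefficient is at least $a^2\varrho^4/2-O(\varepsilon^2\varrho^2)$. For some $C_1$, the drifts of $p$ and $\varrho$ are then at most $C_1\varepsilon\varrho$ and $C_1\varepsilon-a^2\varrho/16$, respectively.

Put $C_2=16(C_1+1)/a^2$ and $G=1-p-C_2\varepsilon\varrho$. As long as $G\ge0$, the drift of $G$ is at least $\varepsilon\varrho-C_1C_2\varepsilon^2$. For small $\varepsilon$, this is nonnegative when $p>1/2$, while $G\ge1/4$ when $p\le1/2$. In both cases the drift is at least $-\gamma G$, with $\gamma=4C_1C_2\varepsilon^2$.

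Let $t_*$ be the first zero of $G$. The process $e^{\gamma t}G_t$, stopped at $t_*$, is a submartingale. Since $G_0\ge1/2$ and $G\le1$, we get $\mathbb P(t_*>t)\ge e^{-\gamma t}/2$. On this event $p_t<1$, so $z_t\le1/2$ and the infidelity is at least $1/4$. ∎

**Proposition 2.** *Let $u(\hat\rho)$ be the feedback (1) plus a real polynomial $Q(\hat x,\hat y,\hat z)$. Fix $\alpha,\beta,Q,\eta,M,\hat\eta,\hat M$. There is a constant $C$, independent of $\hat\omega$ and $\hat\rho_0$, such that every compact interval $I\subset[0,\infty)$ with $|I|\ge C$ satisfies*
$$\inf_{\omega\in I}\lambda(\omega)\le\frac C{|I|^2}.$$
*If $Q=0$, then $\lambda(\omega)\le C/\omega^2$ for every $\omega\ge C$, even when $\hat\omega=\omega$.*

*Proof.* The estimated state solves (2) with the estimated parameters and with $dW$ replaced by $dY-(\hat\eta\hat M)^{1/2}\hat z\,dt$. Thus $\hat z$ and $e^{-i\hat\omega t}\hat w$ have Itô coefficients bounded independently of $\hat\omega$.

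The same holds for $(1-\hat z)^\beta$, because $\beta\ge1$ and the diffusion coefficient of $\hat z$ is $O(1-\hat z)$. For $\beta<2$, one applies Itô's formula to $(1-\hat z+\varepsilon)^\beta$ and lets $\varepsilon\to0$.

Hence **H** holds with frequencies $k\hat\omega$, $|k|\le\deg Q$, and with $n,K$ independent of $\hat\omega$ and $\hat\rho_0$. When $Q=0$, the only frequency is $0$. Every compact interval $I$ contains a point at distance at least $|I|/(2n)$ from these $n$ frequencies. Lemma 6 gives both claims. ∎

## V. Numerical example

We evaluate the bounds for the parameters used in the simulations of [1]: $\eta=0.3$, $M=1.3$ and $\alpha=10$. Any controller with the same amplitude bound belongs to $\mathcal U_{100}$.

The measurement limit is $\eta M/2=0.195$. The integral constraint becomes the stronger one when $|I|$ exceeds $\pi P/(2\eta M)\approx403$. For $|I|=10^4$, no such controller guarantees a mean rate above $0.0079$. By (11), none guarantees a mean infidelity of $10^{-2}$ before time $586$. The almost sure bound $\nu_{\rm s}$ takes the same value in all these cases.

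## VI. Conclusion

The frequency independence found in [1] does not extend to convergence in mean, for any controller of finite power. The area under the mean rate is at most $\pi P/4$, and for wide bands this constraint and $\lambda\le\eta M/2$ determine the optimal guaranteed rate. On $[0,\Omega]$, the mean rate of a fixed feedback (1) can be improved from $O(\Omega^{-2})$ to order $\Omega^{-1}$ without increasing the amplitude, and no further.

Two questions remain open: the exact asymptotic constant under an amplitude bound, which lies between $1/4$ and $\pi/4$, and the optimal rate when $|I|$ is comparable to $M$.
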